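\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\bs}{\mathbf{S}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\Ball}{\mathbf{B}_{\mathfrak{R}}}
\newcommand{\MQ}{\mathbf{M}_{\mathbf{d}}(Q)}
\newcommand{\Pk}{\mathcal{P}^k(\mathbf{Y})}
\newcommand{\Ck}{\mathcal{C}_k}
\newcommand{\mL}{\mathscr{L}}
\newcommand{\mH}{\mathscr{H}}
\newcommand{\rp}{r_k^{\mathrm{primal}}}
\newcommand{\rd}{r_k^{\mathrm{dual}}}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title[Convergence of an SDP method for FSIPP]{A short convergence proof
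of an SDP method for fractional semi-infinite programming with
SOS-convex polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{90C22; 90C32; 90C34}
\keywords{fractional optimization; semi-infinite programming;
semidefinite relaxations; sos-convexity; separation}

\begin{document}

\begin{abstract}
In this paper, we give a short and self-contained proof of the theorem
of Guo and Zhang on their semidefinite programming (SDP) hierarchy for
fractional semi-infinite programs with sos-convex polynomials. The
theorem says that each relaxation has an optimal dual solution and no
duality gap, that the lower bounds converge to the optimum, and that the
extracted points accumulate only at minimizers. One separating
hyperplane gives attainment and strong duality together, and the limit
is then taken among points of a Euclidean ball. No bound on the moments,
SDP duality theorem or solution of a moment problem is needed. The
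convergence of the outer semidefinite approximations of the feasible set
follows at once, and the same setting yields a sharper convergence rate.
\end{abstract}

\maketitle

\section{Introduction}

We are concerned with the fractional semi-infinite polynomial
programming problem
\begin{equation}\label{FSIPP}
\left\{
\begin{aligned}
r^\star:=\min_{x\in\RR^m}\ &\frac{f(x)}{g(x)}\\
\text{s.t.}\ &\varphi_j(x)\le 0,\quad j=1,\ldots,s,\\
&p(x,y)\le 0,\quad \forall y\in\Y\subset\RR^n,
\end{aligned}\right.\tag{FSIPP}
\end{equation}
whose data $f,g,\varphi_j\in\RR[x]$ and $p\in\RR[x,y]$ are real
polynomials. Write $\K$ for its feasible set and $\bs$ for its set of
minimizers, which is taken to be nonempty throughout. The hypotheses are
those of Guo and Zhang \cite{GZ}:

\smallskip
\noindent{\bf A1:} (i) $\Y$ is a closed subset of $[-1,1]^n$;
(ii) every $\varphi_j$, and every $p(\cdot,y)$ with $y\in\Y$, is
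sos-convex.

\noindent{\bf A2:} (i) $f$ and $-g$ are sos-convex; (ii) $g>0$ on $\K$,
and in addition $f\ge 0$ on $\K$ or $g$ is affine.
\smallskip

Following Helton and Nie \cite{HN}, we call $h\in\RR[x]$
{\itshape sos-convex} when $\nabla^2h=H^TH$ for some polynomial matrix
$H$. Such polynomials form a convex cone, as one sees by stacking the
matrices $H$.

Guo and Jiao \cite{GJ} rewrote \eqref{FSIPP} as a conic problem over
the polynomials that are nonnegative on $\Y$. By inserting Lasserre's
measure-based outer approximations of this cone \cite{Las11}, Guo and
Zhang obtained a hierarchy of semidefinite programming (SDP) problems.
Their main theorem \cite[Theorem 3.1]{GZ} shows that it produces
convergent {\itshape lower} bounds of $r^\star$ and approximate
minimizers. Related hierarchies for polynomial objectives were later
derived by Hu, Klep and Nie \cite{HKN} from a Positivstellensatz with
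universal quantifiers, and by Guo, Guo and Li \cite{GGL} from theorems
of the alternative for Jensen-type polynomials. For the theorem itself,
the only earlier proof known to us is the original one.

That proof rests on compactness in the space of moments. An estimate of
Josz and Henrion \cite{JH} bounds all feasible moment vectors, and two
results of SDP duality theory then close the duality gap. A convergent
subsequence of optimal moment vectors is extracted, and its limit is
analyzed with the nonnegativity criterion of \cite{Las11} and the Jensen
inequality of \cite{Las09}.

Our proof does without this compactness, by two observations. First, the
primal relaxation asks where the line $\rho\mapsto f-\rho g$ leaves a
convex cone. A hyperplane that separates the cone from the rest of the
line is already an optimal dual solution. Second, if Jensen's inequality
is applied {\itshape before} passing to the limit, and to the single
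polynomial $f-r^\star g$, then one point of $\RR^m$ controls the error
of each relaxation. Only these points need to converge. Beyond calculus,
we use just the separation theorem in finite dimension and the
Weierstrass approximation theorem.

The plan is the following. Section \ref{sec:pre} fixes notation and
proves three elementary lemmas. Section \ref{sec:sdp} proves the main
theorem, deduces the convergence of the outer approximations of $\K$
with semidefinite representations (SDr), and compares the argument with
earlier work. Section \ref{sec:rate}, which the main theorem does not
depend on, treats the convergence rate.

\section{Preliminaries}\label{sec:pre}

Let $\RR[x]_k$ be the space of polynomials of degree at most $k$, and
let $\Sigma^2_k[x]$ be the cone of sums of squares (sos) of its
elements. The same notation is used in the variables $y$. A star marks
the dual of a vector space. On a cone, it marks the set of linear
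functionals on the ambient space that are nonnegative on the cone. For a
functional $\mL$, put $\mL(x):=(\mL(x_1),\ldots,\mL(x_m))$. The closed
Euclidean ball of radius $\fR$ about the origin of $\RR^m$ is $\Ball$.

The two classical theorems are used in the following form.
\begin{itemize}
\item {\itshape Separation} \cite[Theorem 11.3]{Roc}. If $A$ and $C$ are
disjoint nonempty convex subsets of a finite-dimensional real vector
space, then $\sup_A\mL\le\inf_C\mL$ for some linear functional
$\mL\ne0$. Neither set has to be closed.
\item {\itshape Weierstrass.} A continuous real function on a compact
subset of $\RR^n$ is a uniform limit of polynomials.
\end{itemize}

Fix a finite Borel measure $\nu$ whose support is the compact set $\Y$,
and let $d_y:=\deg_y p$. For $k\in\N$, set
\[
\Pk:=\Big\{\psi\in\RR[y]_{d_y}\ \Big|\ \int_\Y\psi\sigma\ud\nu\ge0
\ \text{ for all }\sigma\in\Sigma^2_k[y]\Big\}.
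\]
These are closed convex cones, and they decrease as $k$ grows. The three
lemmas below are known, and each is proved here in full.

\begin{lemma}[cf.\ {\cite[Theorem 3.2]{Las11}}]\label{lem:outer}
A polynomial $\psi\in\RR[y]_{d_y}$ lies in $\Pk$ for all $k$ if and only
if $\psi\ge0$ on $\Y$.
\end{lemma}
\begin{proof}
The ``if'' part is clear. Conversely, suppose that
$\int_\Y\psi w^2\ud\nu\ge0$ for all polynomials $w$. By the Weierstrass
theorem, this holds for all continuous $w$. The choice
$w=\max\{-\psi,0\}$ gives $\int_\Y w^3\ud\nu\le0$. Hence $w$ vanishes on
the support $\Y$ of $\nu$.
\end{proof}

\begin{lemma}[cf.\ {\cite[Theorem 2.6]{Las09}}]\label{lem:jensen}
Let $d\ge1$, and let $\mL\in(\RR[x]_{2d})^*$ be nonnegative on
$\Sigma^2_d[x]$ with $\mL(1)>0$. Put $u:=\mL(x)/\mL(1)$. Then
$\mL(1)h(u)\le\mL(h)$ for every sos-convex $h\in\RR[x]_{2d}$.
\end{lemma}
\begin{proof}
Write $\nabla^2h=H^TH$. The squares of the entries of $H$ add up to the
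trace of $\nabla^2h$, so these entries have degree at most $d-1$. In
Taylor's formula
\[
h(x)=h(u)+\nabla h(u)^T(x-u)
+\int_0^1(1-t)\big\Vert H(u+t(x-u))\,(x-u)\big\Vert^2\ud t,
\]
the integrand therefore lies in $\Sigma^2_d[x]$ for each $t$. Now apply
$\mL$, which annihilates $x-u$ and commutes with the coefficientwise
integral.
\end{proof}

\begin{lemma}[cf.\ {\cite[Lemma 3]{JH}}]\label{lem:mass}
Let $d\ge1$, and let $\mL\in(\RR[x]_{2d})^*$ be nonnegative on
$\Sigma^2_d[x]$ and on $(\fR^2-\Vert x\Vert^2)\Sigma^2_{d-1}[x]$. If
$\mL\ne0$, then $\mL(1)>0$.
\end{lemma}
\begin{proof}
Otherwise $\mL(1)=0$. For a monomial $w$ of degree less than $d$, we
have $\sum_i\mL((x_iw)^2)\le\fR^2\mL(w^2)$, and all terms are
nonnegative. By induction, $\mL(w^2)=0$ for every monomial $w$ of degree
at most $d$. For two such monomials,
$0\le\mL((v\pm w)^2)=\pm2\mL(vw)$. The products $vw$ span
$\RR[x]_{2d}$, so $\mL=0$.
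\end{proof}

\section{SDP relaxations of FSIPP}\label{sec:sdp}

We begin by stating the relaxations of \cite{GZ} and expressing both of
them through one cone. The main theorem is proved in
Section \ref{sec:lower}.

\subsection{Conic form of the relaxations}

Let $\bd$ be the least positive integer such that $f$, $g$, the
$\varphi_j$ and $p$ have degree at most $2\bd$ in $x$. Choose any
$\fR>0$ and $g^\star>0$ for which some $u^\star\in\bs$ satisfies
\begin{equation}\label{eq:rg}
\Vert u^\star\Vert\le\fR,\qquad g(u^\star)\ge g^\star.
\end{equation}
Put $q_0:=1$, $q_1:=\fR^2-\Vert x\Vert^2$ and $q_2:=g-g^\star$. The
truncated quadratic module of $Q=\{q_1,q_2\}$ is
\[
\MQ:=\Big\{\sum_{j=0}^2\sigma_jq_j\ \Big|\ \sigma_j\in\RR[x]
\text{ is sos},\ \deg(\sigma_jq_j)\le2\bd\Big\}.
\]
A functional $\mL\in(\RR[x]_{2\bd})^*$ acts on $p$ in the variables $x$
and gives $\mL(p)\in\RR[y]_{d_y}$. Likewise, $\mH\in(\RR[y]_{d_y})^*$
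gives $\mH(p)\in\RR[x]_{2\bd}$. The relaxations of order $k$ are
\begin{equation}\label{P}
\left\{
\begin{aligned}
\rp:=\sup_{\rho,\mH,\eta}\ &\rho\\
\text{s.t.}\ &f-\rho g+\mH(p)+\sum_{j=1}^s\eta_j\varphi_j\in\MQ,\\
&\rho\in\RR,\quad \mH\in(\Pk)^*,\quad \eta\in\RR^s_+,
\end{aligned}\right.\tag{$\mathrm{P}_k$}
\end{equation}
and
\begin{equation}\label{D}
\left\{
\begin{aligned}
\rd:=\inf_{\mL}\ &\mL(f)\\
\text{s.t.}\ &\mL\in(\MQ)^*,\quad \mL(g)=1,\\
&{-\mL(p)}\in\Pk,\quad \mL(\varphi_j)\le0,\ j=1,\ldots,s.
\end{aligned}\right.\tag{$\mathrm{D}_k$}
\end{equation}

In $\RR[x]_{2\bd}$, form the convex cone
\[
\Ck:=\Big\{q-\mH(p)-\sum_{j=1}^s\eta_j\varphi_j\ \Big|\
q\in\MQ,\ \mH\in(\Pk)^*,\ \eta\in\RR^s_+\Big\}.
\]
We have $\mL(-\mH(p))=\mH(-\mL(p))$. This is nonnegative for all
$\mH\in(\Pk)^*$ exactly when $-\mL(p)\in\Pk$, because the functionals
$\psi\mapsto\int_\Y\psi\sigma\ud\nu$ that define $\Pk$ are among these
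$\mH$. Therefore
\begin{equation}\label{eq:cone}
\begin{gathered}
\rp=\sup\{\rho\in\RR\mid f-\rho g\in\Ck\},\\
\mL\text{ is feasible to \eqref{D}}\iff
\mL\in\Ck^*\text{ and }\mL(g)=1.
\end{gathered}
\end{equation}

\subsection{Convergent lower bounds of $r^\star$}\label{sec:lower}

The limit will be taken along the sets
\[
\K_k:=\{u\in\Ball\mid -p(u,\cdot)\in\Pk,\
\varphi_j(u)\le0,\ j=1,\ldots,s\}.
\]
They are compact and decreasing, and Lemma \ref{lem:outer} gives
\begin{equation}\label{eq:cap}
\bigcap_{k}\K_k=\K\cap\Ball.
\end{equation}

\begin{proposition}\label{prop:point}
Assume {\bf A1}. Let $\mL\in(\RR[x]_{2\bd})^*$ be nonnegative on
$\Sigma^2_\bd[x]$, with $\mL(1)>0$, $\mL(q_1)\ge0$, $-\mL(p)\in\Pk$ and
$\mL(\varphi_j)\le0$ for all $j$. Then $u:=\mL(x)/\mL(1)$ lies in
$\K_k$.
\end{proposition}
\begin{proof}
Apply Lemma \ref{lem:jensen} to $-q_1$, $\varphi_j$ and $p(\cdot,y)$.
It gives $u\in\Ball$, $\varphi_j(u)\le0$, and
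$-\mL(1)p(u,\cdot)\ge-\mL(p)$ on $\Y$. Integrating the last inequality
against $\sigma\ud\nu$ for $\sigma\in\Sigma^2_k[y]$ shows that
$-p(u,\cdot)\in\Pk$.
\end{proof}

The next statement is \cite[Theorem 3.1]{GZ}. The Slater condition
listed among the hypotheses there is omitted, since neither proof uses
it.

\begin{theorem}\label{th:main}
Assume {\bf A1-2}. Then:
\begin{enumerate}[\upshape(i)]
\item for every $k\in\N$, the infimum in \eqref{D} is attained and
$\rp=\rd\le r^\star$;
\item $\rp$ and $\rd$ tend to $r^\star$ as $k\to\infty$;
\item for any choice of minimizers $\mL^\star_k$ of \eqref{D}, the
points $u_k:=\mL^\star_k(x)/\mL^\star_k(1)$ are well defined, they have
a convergent subsequence, and every such subsequence has its limit in
$\bs$. If $\bs$ is a single point, then $u_k$ converges to it.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:rg}, the functional $q\mapsto q(u^\star)/g(u^\star)$ is
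feasible to \eqref{D}, with value $r^\star$. By \eqref{eq:cone},
$\rho\le\mL(f)$ whenever $f-\rho g\in\Ck$ and $\mL$ is feasible. Thus
$\rp\le\rd\le r^\star$.

The convex set $\{f-\rho g\mid\rho\in\RR,\ \rho>\rp\}$ is therefore
nonempty, and it is disjoint from $\Ck$. (We need not exclude
$\rp=-\infty$ beforehand.) Separate the two sets by some $\mL\ne0$. A
functional that is bounded below on a cone has infimum $0$ there, so
\[
\mL\in\Ck^*\qquad\text{and}\qquad
\mL(f)\le\rho\,\mL(g)\quad\text{for all }\rho>\rp.
\]
Since $\MQ\subseteq\Ck$, we have $\mL(q_2)\ge0$, and
Lemma \ref{lem:mass} gives
\begin{equation}\label{eq:mass}
\mL(g)\ge g^\star\mL(1)>0.
\end{equation}
Scale $\mL$ so that $\mL(g)=1$. Then $\mL$ is feasible to \eqref{D} and
$\mL(f)\le\rp\le\rd$. Hence $\mL$ is a minimizer and $\rp=\rd$.

(ii), (iii) Let $h:=f-r^\star g$. By {\bf A2}, $r^\star\ge0$ or $g$ is
affine, so $h$ is sos-convex. Moreover, $h\ge0$ on $\K$, with equality
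exactly on $\bs$.

As in \eqref{eq:mass}, $0<\mL^\star_k(1)\le1/g^\star$. So $u_k$ is
defined, and $u_k\in\K_k$ by Proposition \ref{prop:point}.
Lemma \ref{lem:jensen} gives
$\mL^\star_k(1)h(u_k)\le\mL^\star_k(h)=\rd-r^\star\le0$, whence
\begin{equation}\label{eq:key}
0\le r^\star-\rd\le-\frac{h(u_k)}{g^\star}.
\end{equation}
The sequence $\{u_k\}$ lies in the compact ball $\Ball$. Each of its
cluster points $u$ lies in $\K$ by \eqref{eq:cap} and satisfies
$h(u)\le0$ by \eqref{eq:key}. Hence $h(u)=0$ and $u\in\bs$. This proves
(iii), since a bounded sequence with only one cluster point converges.
It also shows that $h(u_k)\to0$, and (ii) follows from \eqref{eq:key}
and (i).
\end{proof}

\subsection{Outer SDr approximations of $\K$}

Let $\Lambda_k$ consist of the points $\mL(x)$, where
$\mL\in(\RR[x]_{2\bd})^*$ is nonnegative on $\Sigma^2_\bd[x]$ and on
$q_1\Sigma^2_{\bd-1}[x]$, and satisfies
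\[
\mL(1)=1,\qquad -\mL(p)\in\Pk,\qquad
\mL(\varphi_j)\le0,\quad j=1,\ldots,s.
\]
These are the SDr sets of \cite[Theorem 3.2]{GZ}. Their convergence
requires no second limit argument.

\begin{theorem}\label{th:outer}
Assume {\bf A1}. The sets $\Lambda_k$ decrease, and
$\K\cap\Ball\subseteq\Lambda_k\subseteq\K_k\subseteq\Ball$. Hence
$\bigcap_k\Lambda_k=\K\cap\Ball$.
\end{theorem}
\begin{proof}
The sets decrease because the cones $\Pk$ do. Evaluation at a point of
$\K\cap\Ball$ is an admissible $\mL$, which gives the first inclusion.
The second is Proposition \ref{prop:point}. Now use \eqref{eq:cap}.
\end{proof}

\subsection{Some comparisons}

Four steps of the proof in \cite{GZ} have been removed.
\begin{enumerate}[(a)]
\item The uniform bound on moment vectors \cite[Proposition 3.3]{GZ}. We
use only its degenerate case $\mL(1)=0$, which is Lemma \ref{lem:mass}
and involves no estimate.
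\item The passage from a bounded optimal set to strict feasibility of
\eqref{P}, and from there to strong duality. We never write the
relaxations in matrix form or ask whether $\Ck$ is closed.
\item The construction of a limit functional, with the verification of
its constraints and of its positive value at $1$.
\item The moment problem behind \cite[Theorem 3.2]{Las11}. One test
function suffices in Lemma \ref{lem:outer}.
\end{enumerate}

The individual tools are not new. The use of Jensen's inequality and of
Lasserre's cones for this problem is due to \cite{GZ}. The proof of
Lemma \ref{lem:jensen} is the Taylor argument of \cite[Lemma 8]{HN} and
\cite{Las09}. The induction in Lemma \ref{lem:mass} is a qualitative
form of the trace recursion in \cite{JH}. The density argument in
Lemma \ref{lem:outer} is standard; see for instance \cite{LP}. The
polynomial $f-r^\star g$ is Dinkelbach's device \cite{Din}, and it also
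appears in the conic reformulation of \cite{GJ,GZ}. Separation is the
classical route to duality, and the absence of a gap for programs with
one cone and one hyperplane is discussed by Kim and Kojima \cite{KK}.
Our contribution is the arrangement through \eqref{eq:cone} and
\eqref{eq:key}, which makes (a)--(c) unnecessary.

\section{Convergence rate analysis}\label{sec:rate}

In \cite[Corollary 4.2]{GZ}, the rate $O(\log k/k)$ is obtained for
$r^\star-\rd$ and for the distance from points of $\Lambda_k$ to
$\K\cap\Ball$. The proof combines metric regularity with the needle
polynomial estimates of \cite{SL22}. By \eqref{eq:key} and
Theorem \ref{th:outer}, it is enough for us to study the sets $\K_k$. We
use two further assumptions.

\smallskip
\noindent{\bf A3:} Some $\bar x\in\RR^m$ satisfies
$\varphi_j(\bar x)<0$ for all $j$ and $p(\bar x,y)<0$ for all $y\in\Y$.

\noindent{\bf AV:} There are $c,N>0$ such that
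$\nu(\{y'\in\Y\mid\Vert y'-y\Vert\le\varepsilon\})\ge c\,\varepsilon^N$
for all $y\in\Y$ and $0<\varepsilon\le1$.
\smallskip

Both follow from the hypotheses of \cite[Corollary 4.2]{GZ}, where $\nu$
is the Lebesgue measure on $\Y$ and $N=n$. The next estimate is a
uniform version of a result of Slot and Laurent \cite{SL21}. We borrow
from that paper the idea of composing a univariate Chebyshev-type
density with the polynomial being tested.

\begin{proposition}\label{prop:rate}
Assume {\bf A1}{\upshape(i)} and {\bf AV}. There is $C>0$ such that, for
all large $k$,
\[
p(u,y)\le e_k:=C\,\frac{\log^2k}{k^2}\qquad
\text{for all }u\in\K_k\text{ and }y\in\Y.
\]
\end{proposition}
\begin{proof}
Choose $B>0$ so that, for every $u\in\Ball$, the polynomial
$\psi:=p(u,\cdot)/B$ is $1$-Lipschitz on $[-1,1]^n$ and satisfies
$|\psi|\le1$ there. Let $u\in\K_k$ and
$\varepsilon:=\frac12\max_\Y\psi$. We may assume that
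$\varepsilon\ge k^{-2}$.

Put $\ell:=\lfloor k/\max\{d_y,1\}\rfloor$. The Chebyshev polynomial
$T_\ell$ satisfies $|T_\ell|\le1$ on $[0,1]$, and
\[
T_\ell(t)\ge\tfrac12\big(t+\sqrt{t^2-1}\big)^\ell
\ge\tfrac12(1+\sqrt\varepsilon)^\ell\qquad
\text{for }t\ge1+\varepsilon.
\]
Let $\sigma:=T_\ell(1+\psi)^2\in\Sigma^2_k[y]$. Then $\psi\sigma\ge-1$
on $\Y$. Also, $\psi\ge\varepsilon$ at all points of $\Y$ within
distance $\varepsilon$ of a maximizer of $\psi$ on $\Y$. Since
$-\psi\in\Pk$,
\[
0\ge\int_\Y\psi\sigma\ud\nu
\ge\frac c4\,\varepsilon^{N+1}(1+\sqrt\varepsilon)^{2\ell}-\nu(\Y).
\]
Take logarithms, and use $\varepsilon\ge k^{-2}$ and
$\log(1+t)\ge t/2$ on $[0,1]$. This gives
$\ell\sqrt\varepsilon\le(2N+2)\log k+\log(4\nu(\Y)/c)$, which proves the
claim.
\end{proof}

To restore feasibility, we move a short way toward the Slater point, as
in Robinson's error bound \cite{Rob}.

\begin{theorem}\label{th:rate}
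Assume {\bf A1-3} and {\bf AV}. Then, uniformly in $u\in\Lambda_k$,
\[
0\le r^\star-\rd=O\Big(\frac{\log^2k}{k^2}\Big),\qquad
\dist(u,\K\cap\Ball)=O\Big(\frac{\log k}{k}\Big).
\]
If $\K$ meets the interior of $\Ball$, the second bound improves to
$O(\log^2k/k^2)$.
\end{theorem}
\begin{proof}
Choose $\delta>0$ with $p(\bar x,\cdot)\le-\delta$ on $\Y$. Let $k$ be
large and $u\in\K_k$; recall that $\Lambda_k\subseteq\K_k$. Convexity
and Proposition \ref{prop:rate} give
\[
z:=\frac{\delta u+e_k\bar x}{\delta+e_k}\in\K,\qquad
\Vert z-u\Vert\le\frac{e_k}{\delta}(\fR+\Vert\bar x\Vert).
\]
The convex polynomial $h=f-r^\star g$ satisfies $h(z)\ge0$, so
$\delta h(u)+e_kh(\bar x)\ge0$. With $u=u_k$, inequality \eqref{eq:key}
yields $r^\star-\rd\le e_kh(\bar x)/(\delta g^\star)$.

Suppose that $\K$ contains an interior point $v$ of $\Ball$. For small
$\lambda>0$, the point $(1-\lambda)v+\lambda\bar x$ satisfies {\bf A3}
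and lies in $\Ball$. Using it in place of $\bar x$, we get
$z\in\K\cap\Ball$, so the distance is $O(e_k)$.

Otherwise $\Vert u^\star\Vert=\fR$, and $u^\star$ is the point of the
convex set $\K$ nearest to the origin. Hence
$\langle z,u^\star\rangle\ge\fR^2$, and
\[
\Vert u-u^\star\Vert^2\le2\fR^2-2\langle u,u^\star\rangle
\le2\langle z-u,u^\star\rangle\le2\fR\Vert z-u\Vert=O(e_k).\qedhere
\]
\end{proof}

\begin{remark}
The intermediate result \cite[Theorem 4.1]{GZ} bounds the above distance
linearly by the error of Lasserre's $k$-th upper bound for
$\min_\Y(-\mL(p))$, assuming strict feasibility only for $p$ and the
ball. We have not reproved this estimate, because it fails in that
generality. Take $\Y=[-1,1]$ with the Lebesgue measure,
$\varphi_1=x_1^2-x_2$ and $p=x_2+y-1$, so that $\K=\{0\}$. For every
$\mL$ with $\mL(1)=1$, the error in question equals
\[
\varepsilon_k:=\min\Big\{\int_{-1}^1(1-y)\sigma\ud y\ \Big|\
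\sigma\in\Sigma^2_k[y],\ \int_{-1}^1\sigma\ud y=1\Big\}>0,
\]
and a multiple of $(1+y)^{2k}$ shows that $\varepsilon_k\le1/(k+1)$. For
large $k$, point evaluation shows that
$(\sqrt{\varepsilon_k},\varepsilon_k)\in\Lambda_k$. This point is at
distance at least $\sqrt{\varepsilon_k}$ from $\K$. By
Theorem \ref{th:rate}, the conclusion of \cite[Corollary 4.2]{GZ} is
unaffected.
\end{remark}

\end{document}
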